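# The Amortization Gap of Neural Processes for Matérn Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Gaussian process chooses its features after seeing where the data lie, whereas a neural process uses one encoder for every context. We determine what this sharing costs. For a Matérn-$\nu$ prior on $[0,1]^{d_x}$ and $n$ context points, an encoder tuned to the context locations reproduces the posterior at width $n^{d_x/(2\nu+d_x)}$. We prove that a shared encoder with mean aggregation needs the polynomially larger width $n^\beta$, up to logarithms, where

$$\beta=\frac{d_x(\nu+d_x)}{\nu^2+(\nu+d_x)^2}.$$

Below this width the predictive Kullback–Leibler (KL) divergence tends to infinity. The lower bound holds for every $\nu$, for arbitrary encoders of logarithmic precision, and for arbitrary decoders. When $d_x\le(2+2\sqrt2)\nu$, we construct an encoder that attains it, up to logarithms, at every design and target. For the Ornstein–Uhlenbeck process the two widths are $n^{1/2}$ and $n^{3/5}$. The entire polynomial gap comes from the predictive mean: the variance can be amortized at the per-context width.

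## 1 Introduction

Exact Gaussian process (GP) regression has cubic cost in the number $n$ of observations. Sparse approximations (Titsias, 2009) compress the data through inducing points selected for each dataset. Their number is governed by the spectrum of the kernel, both for random designs (Burt et al., 2020) and for the irregular designs of Bayesian optimization (Calandriello et al., 2019).

Neural processes (Garnelo et al., 2018a,b) dispense with this selection. They apply a fixed encoder to each observation, average the resulting vectors in $\mathbb R^d$, and decode the average. We ask how much larger $d$ must be because the encoder cannot adapt to the context.

Young (2026a) bounds the KL divergence from a GP to a latent neural process with an affine Mercer-feature encoder and a fixed sampling distribution. That paper traces the cost of sharing the encoder to the posterior covariance, recommends second-order pooling, and leaves lower bounds open. Young (2026b) studies exact representability and states a lower bound for noiseless interpolation at a fixed design. Approximating *all* continuous set functions requires width linear in $n$ (Wagstaff et al., 2022; Syed et al., 2026). None of these results compares the best shared encoder with the best context-specific one.

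We make this comparison for Matérn kernels, allowing the distribution of locations to change between tasks. Our contributions are: (i) a shared encoder that recovers the predictive variance at the per-context width; (ii) a lower bound showing that the predictive mean requires polynomially more width; and (iii) a matching construction, which identifies the exact exponent. The construction covers $\nu=1/2$ for $d_x\le2$, $\nu=3/2$ for $d_x\le7$, and $\nu=5/2$ for $d_x\le12$.

## 2 Setup

### 2.1 Gaussian Process

Let $f\sim\mathcal{GP}(0,k)$ on $\mathcal X=[0,1]^{d_x}$, where $k$ is a fixed Matérn-$\nu$ kernel and $\kappa=k(x,x)$. The kernel is Hölder continuous, and its reproducing kernel Hilbert space $\mathcal H$ is $H^{\nu+d_x/2}(\mathcal X)$ with an equivalent norm (Wendland, 2004).

A context $C=\{(x_i,y_i)\}_{i=1}^n$ has design $X=(x_i)$ and labels $y_i=f(x_i)+\epsilon_i$. The noise is independent Gaussian, and we rescale its variance to one. The posterior of $f(x_*)$ is $p_{\rm GP}=\mathcal N(\mu_{\rm GP},\sigma^2_{\rm GP})$, with

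$$\mu_{\rm GP}=\mathbf k_*^\top(K_{XX}+I)^{-1}\mathbf y,\qquad \sigma_{\rm GP}^2=\kappa-\mathbf k_*^\top(K_{XX}+I)^{-1}\mathbf k_*.\tag{1}$$

Throughout,

$$\alpha=\frac{\nu}{d_x},\qquad \beta_0=\frac1{1+2\alpha},\qquad \beta=\frac{1+\alpha}{1+2\alpha+2\alpha^2}>\beta_0 .$$

### 2.2 Neural Process

**Definition 1.** A neural process (NP) of width $d$ and precision $b$ consists of:

1. A measurable encoder $h:\mathcal X\times\mathbb R\to(\mathbb Z\cap[-n^b,n^b])^d$.
2. Mean aggregation, $r_C=\frac1n\sum_i h(x_i,y_i)$.
3. A measurable decoder $(r_C,x_*)\mapsto p_{\rm NP}=\mathcal N(\mu_{\rm NP},\sigma_{\rm NP}^2)$.

Each feature is thus a fixed-point number with $O(\log n)$ bits. Some restriction is necessary, since one real number of unlimited precision can store an arbitrarily fine histogram. Second-order pooling is included, with $d$ counting the pooled entries.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$, $d_x$ and $b$. We take $n$ sufficiently large.

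### 2.3 Predictive KL Divergence

A *task distribution* is a law for $(X,x_*)$, independent of $f$ and the noise. It is *conditionally i.i.d.* if each task draws a probability measure $\mu$ and then samples $x_1,\dots,x_n,x_*$ independently from $\mu$. The NP may depend on the kernel, on $n$ and on the task distribution. Its loss is $\mathbb E\,{\rm KL}(p_{\rm GP}\|p_{\rm NP})$.

Minimizing the Gaussian KL formula over $\sigma^2_{\rm NP}$ gives

$${\rm KL}(p_{\rm GP}\|p_{\rm NP})\ge\frac12\log\Big(1+\frac{(\mu_{\rm NP}-\mu_{\rm GP})^2}{\sigma_{\rm GP}^2}\Big).\tag{2}$$

## 3 Decomposition of the Required Width

In the upper bounds, $1/n\le\varepsilon\le1/2$ and $b$ is a sufficiently large constant. A *random NP* is drawn independently of the task.

### 3.1 Information Bottleneck

The baseline is an encoder that knows the design.

**Proposition 1 (Per-Context Width).** *For every design $X$, some NP of width $O((n/\varepsilon^2)^{\beta_0})$ has expected KL at most $\varepsilon$ at every target. Conversely, there is $c>0$ such that, if $d\log n\le cn^{\beta_0}$, then for some design every NP of width $d$ has expected KL at least $c\log(n^{\beta_0}/(d\log n))$ at some target.*

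*Proof sketch.* Pool polynomial moments on an adaptive partition of Birman and Solomyak (1967). The converse counts bits. Full proof in Appendix A.3.

### 3.2 Predictive Variance

**Theorem 1 (Amortizing the Variance).** *For every $\nu$ and $d_x$, there is a random NP of width $n^{\beta_0}(\varepsilon^{-1}\log n)^{O(1)}$ with the following property. For each design $X$, with probability at least $1-n^{-10}$,*

$$|\sigma^2_{\rm NP}/\sigma^2_{\rm GP}-1|\le\varepsilon\quad\text{at all targets.}$$

*Proof sketch.* We adapt the leverage-score sampling scheme of Kapralov et al. (2014). A multiscale sketch makes its size depend on $n^{\beta_0}$ instead of the dimension of the discretized function space. Full proof in Appendix A.4.

**Remark 1.** The decoder recovers the whole posterior covariance on a fine grid, to relative spectral error $O(\varepsilon)$. The quadratic parameter count that motivates second-order pooling in Young (2026a) is therefore no obstacle to approximating Matérn covariances.

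### 3.3 Label Interference

**Theorem 2 (Lower Bound).** *For every $\nu$, $d_x$ and $b$ there is $c>0$ with the following property. If $d\log n\le cn^\beta$, there is a conditionally i.i.d. task distribution under which every NP of width $d$ and precision $b$ satisfies*

$$\mathbb E\,{\rm KL}(p_{\rm GP}\|p_{\rm NP})\ge c\log\frac{n^\beta}{d\log n}.$$

*Proof sketch.* Place $U\gg d\log n$ sites in $M$ regions. One random region receives heavy clusters of $t\approx nM/U$ observations per site. Elsewhere, random sites receive light clusters of $s\approx n/U$ observations. The representation has too few bits to record which light clusters are present.

Under the prior, a region moves by about $M^{-\alpha}$ and a single site by about $U^{-\alpha}$. A heavy cluster whose mean moves by $U^{-\alpha}$ is nearly indistinguishable from an unmoved one mixed with a light cluster displaced by $M^{-\alpha}$, provided $tU^{-\alpha}\approx sM^{-\alpha}$. Since aggregation is additive, the NP misses this movement too. The GP detects it when $tU^{-2\alpha}\gg1$. Together the two conditions give $U\ll n^\beta$. Full proof in Appendix A.1.

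**Remark 2.** The theorem also holds for real-valued encoders bounded by $n^{O(1)}$ on $\{|y|\le n\}$, if $\mu_{\rm NP}$ is $n^{O(1)}$-Lipschitz in $r_C$. This includes the latent neural processes of Young (2026a) with polynomially bounded constants.

### 3.4 Cancelling the Interference

**Theorem 3 (Matching Upper Bound).** *Suppose $(1+2\alpha)^2\ge2$, equivalently $d_x\le(2+2\sqrt2)\nu$. There is a random NP of width $n^\beta(\varepsilon^{-1}\log n)^{O(1)}$ such that*

$$\mathbb E\,{\rm KL}(p_{\rm GP}\|p_{\rm NP})\le\varepsilon\quad\text{for every design and target.}$$

*Consequently, for every task distribution, a deterministic NP of this width has loss at most $\varepsilon$.*

*Proof sketch.* The decoder runs a Newton iteration, preconditioned by Theorem 1. It reads the fine-scale coefficients of each residual from hash buckets shared by nearby cells. Locality lets it cancel the coarse part of $f$ exactly. A global sketch of the locations cancels the intermediate scales, and a subsample handles the finest. Full proof in Appendix A.5.

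## 4 Combined Bound

Fix $\varepsilon>0$ and a sufficiently large precision $b$. Let $d_{\rm context}(n)$ be the least width at which every design admits an NP with expected KL at most $\varepsilon$ at all targets. Let $d_{\rm shared}(n)$ be the least width at which every task distribution admits an NP with loss at most $\varepsilon$. Tildes hide logarithmic factors and dependence on $\varepsilon$.

**Theorem 4 (The Amortization Gap).** *For all $\nu$ and $d_x$, $d_{\rm context}=\tilde\Theta(n^{\beta_0})$ and $d_{\rm shared}=\tilde\Omega(n^\beta)$. If $d_x\le(2+2\sqrt2)\nu$, then $d_{\rm shared}=\tilde\Theta(n^\beta)$.*

*Proof.* The lower bounds in Proposition 1 and Theorem 2 exceed $\varepsilon$ once $d\log n$ is below a small constant multiple of $n^{\beta_0}$ and $n^\beta$, respectively. Proposition 1 and Theorem 3 give the upper bounds. ∎

The table compares these exponents with $d_x/(2\nu)$, the exponent at which Young (2026a) verifies the tail assumption of that paper.

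| $(\nu,d_x)$ | Per context, $\beta_0$ | Shared, $\beta$ | $d_x/(2\nu)$ |
|---|---|---|---|
| $(1/2,1)$ | $1/2$ | $3/5$ | $1$ |
| $(1/2,2)$ | $2/3$ | $10/13$ | $2$ |
| $(3/2,1)$ | $1/4$ | $5/17$ | $1/3$ |
| $(3/2,2)$ | $2/5$ | $14/29$ | $2/3$ |
| $(5/2,3)$ | $3/8$ | $33/73$ | $3/5$ |

## 5 Discussion

Sharing an encoder has a polynomial cost even for a known kernel in one dimension. Deeper encoders, stronger decoders and second-order pooling cannot remove it, since Theorem 2 covers them all.

A second round of aggregation does remove it. The first round finds where the locations are dense, and the second pools labels on the resulting partition. Both have width $\tilde O(n^{\beta_0})$ (Appendix A.3). This suggests conditioning the label encoder on a summary of the locations.

Our loss measures error in units of the posterior standard deviation of $f(x_*)$. Adding observation noise to both predictives gives a weaker criterion, which we do not study. The lower bound does not cover attention, where the representation depends on the target. The upper bounds use discontinuous hash encoders and say nothing about what training finds. Finally, for $d_x>(2+2\sqrt2)\nu$ we prove a polynomial gap but do not determine its exact exponent.

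## References

- Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *JCSS* 58.
- Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.
- Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
- Barbour, A. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Camb. Phil. Soc.* 95.
- Bar-Yossef, Z., Jayram, T., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS* 68.
- Birman, M. and Solomyak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.
- Burt, D., Rasmussen, C. and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. *JMLR* 21.
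- Calandriello, D., Carratino, L., Lazaric, A., Valko, M. and Rosasco, L. (2019). Gaussian process optimization with adaptive sketching: scalable and no regret. *COLT*.
- Charikar, M., Chen, K. and Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP*.
- Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55.
- Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Garnelo, M. et al. (2018a). Conditional neural processes. *ICML*.
- Garnelo, M. et al. (2018b). Neural processes. arXiv:1807.01622.
- Kapralov, M., Lee, Y. T., Musco, C., Musco, C. and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. *FOCS*.
- Syed, A., Nambiar, A. and Siegel, J. (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
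- Titsias, M. (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wagstaff, E., Fuchs, F., Engelcke, M., Osborne, M. and Posner, I. (2022). Universal approximation of functions on sets. *JMLR* 23.
- Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.
- Young, R. (2026a). Three costs of amortizing Gaussian process inference with neural processes. arXiv:2605.21798.
- Young, R. (2026b). Characterizing the representational capacity of neural processes. arXiv:2605.24210.

## Appendix A: Proofs

### A.1 Proof of Theorem 2 (Lower Bound)

Write $\mathbb H$ and $\mathbb I$ for entropy and mutual information in nats, and TV for total variation distance.

**Parameters.** Fix $\theta=10^{-3}$. Divide $\mathcal X$ into $M$ congruent cubes, called *regions*. In each region, divide the concentric cube of half the side length into $S$ congruent cells, whose centers are the *sites*. Choose $M\asymp S^\alpha$ so that

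$$U:=MS\asymp\max\{c_1d\log n,\ n^{\beta-\gamma}\},$$

with $c_1$ large and $\gamma>0$ small. For a small constant $c_0$, set

$$s=\theta n/U,\qquad t=Ms,\qquad\delta=c_0U^{-\alpha},\qquad\Delta=(M-1)\delta,\qquad\omega=t\delta^2 .$$

Since $U^\alpha\asymp M^{1+\alpha}$, we have $M\delta\asymp c_0M^{-\alpha}$ and $\omega\asymp nU^{-1/\beta}\lesssim n^{\gamma/\beta}$. We can therefore fix $\gamma$ so that

$$\omega\,(M^{-1}+M^{-\alpha})^2\to0.\tag{3}$$

If the constant $c$ in the theorem is small enough, then $\omega\ge400$ and $\log\omega\gtrsim\log(n^\beta/(d\log n))$.

**Splitting the prior.** Let $\chi_G$ be a rescaled smooth bump supported inside region $G$ and equal to one on its sites. Let $\chi_u$ be a rescaled bump supported inside the cell of site $u$, with $\chi_u(u)=1$. Scaling of integer Sobolev norms, followed by interpolation, gives

$$\Big\|\sum a_G\chi_G\Big\|_{\mathcal H}\lesssim M^\alpha\|a\|_2,\qquad\Big\|\sum a_u\chi_u\Big\|_{\mathcal H}\lesssim U^\alpha\|a\|_2 .$$

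For small $c_0$, the map $a\mapsto\theta^{-1}(\Delta\sum a_G\chi_G+\delta\sum a_u\chi_u)$ is thus a contraction from $\ell^2$ to $\mathcal H$. Subtracting the corresponding finite-rank covariance from $k$ leaves a positive semidefinite kernel. Hence a prior draw can be written

$$F=F_0+\frac\Delta\theta\sum_G\zeta_G\chi_G+\frac\delta\theta\sum_u\zeta_u\chi_u,$$

where the $\zeta$'s are i.i.d. standard normal and independent of $F_0$.

**The task distribution.** Independently draw a uniform region $G$, fair bits $\xi_u$ for all sites, and $T_u$ uniform on $[t,t+s/\theta]$. The measure $n\mu$ puts mass $T_u$ on each $u\in G$, mass $s\xi_u$ on each $u\notin G$, and the remainder at the origin. The sites carry total mass at most $3\theta n$. The bits inside $G$ do not affect the task and serve only in the analysis.

**Step 1: light clusters are nearly invisible.** Let $\bar h=(h,1)$. Given $(F,\xi)$, let $\Lambda_u$ be independent Poisson processes of labels at the sites $u$, with intensities $s\xi_u\mathcal N(F(u),1)$. We define these for every site. Let $R_G$ be the sum of $\bar h$ over the points of the $\Lambda_u$ with $u\in G$, and let $Z_G=\sum_{G'\ne G}R_{G'}$.

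The total $R=Z_G+R_G$ has entropy $O(d\log n)$. Indeed, its last coordinate $N$ has mean at most $n$, and given $N$ it takes at most $(2n^bN+1)^d$ values. Define

$$D_G=\mathbb H(R\mid F_0)-\mathbb H(Z_G\mid F_0).$$

The $R_G$ are independent given $F_0$, so $D_G=\mathbb I(R_G;R\mid F_0)$. Information about independent variables is superadditive, as in direct-sum arguments (Bar-Yossef et al., 2004). For large $c_1$ this gives

$$\frac1M\sum_GD_G\le\frac{\mathbb H(R)}M\le\theta S.\tag{4}$$

**Step 2: hiding light clusters inside heavy ones.** Fix $G$. We make two changes to the experiment.

First, use the function $f=F-\Delta\chi_G$. This shifts $\zeta_G$ by $\theta$ and costs at most $\theta$ in TV. Second, make the number of observations at sites Poisson. This costs at most $3\theta$, since ${\rm TV}({\rm Bin}(n,p),{\rm Poi}(np))\le p$ (Barbour and Hall, 1984). If that number exceeds $n$, let the NP output be arbitrary.

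The observations at sites outside $G$ can now be taken to be the $\Lambda_u$. At $u\in G$ they form a Poisson process $\Theta_u$ of intensity $T_u\mathcal N(f(u),1)$. We couple $\Theta_u$ with the unused process $\Lambda_u$, independently across sites given $(F,\xi,T)$.

Put $a_u=f(u)-\xi_u\delta$, and let $\varphi_z$ be the density of $\mathcal N(a_u+z,1)$. If $\xi_u=0$, then $\Lambda_u$ is empty and $\Theta_u$ has intensity $T_u\varphi_0$. If $\xi_u=1$, draw an independent Poisson process $V_u$ of intensity $(T_u-s)\varphi_0$. Since $F(u)=a_u+M\delta$, the processes $\Theta_u$ and $V_u+\Lambda_u$ have intensities

$$\lambda_1=T_u\varphi_\delta,\qquad\lambda_2=(T_u-s)\varphi_0+s\varphi_{M\delta}.$$

For $|z|\le1$ we have $\varphi_z/\varphi_0=1+z(y-a_u)+O(z^2)$ in $L^2(\varphi_0)$. Using $sM=t$ and $\lambda_2\ge t\varphi_0/2$,

$$\|\sqrt{\lambda_1}-\sqrt{\lambda_2}\|_2^2\le\frac2t\int\frac{(\lambda_1-\lambda_2)^2}{\varphi_0}\lesssim\frac{\big((T_u-t)\delta+t\delta^2+sM^2\delta^2\big)^2}t\lesssim\omega(M^{-1}+M^{-\alpha})^2 .$$

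The Hellinger affinity of the two Poisson laws is $\exp(-\frac12\|\sqrt{\lambda_1}-\sqrt{\lambda_2}\|_2^2)$. By (3), we can couple them so that $\Theta_u=V_u+\Lambda_u$ with probability at least $1-\theta$.

Let $W_u=(a_u,\Theta_u-\Lambda_u)$, where the difference is a signed measure. Given $(F_0,\zeta_G)$, the laws of $W_u$ under the two values of $\xi_u$ are within TV distance $3\theta$. The shift of $a_u$, the shift of $T_u$ by $s$, and failure of the coupling each cost at most $\theta$.

The information about a fair bit is at most this TV distance. The pairs $(\xi_u,W_u)$ are conditionally independent. With $W=(F_0,\zeta_G,(W_u)_{u\in G})$ and $\xi_G=(\xi_u)_{u\in G}$, we obtain

$$\mathbb I(\xi_G;W)\le3\theta S.\tag{5}$$

**Step 3: the NP cannot resolve $\delta$.** Given $F_0$, the variable $Z_G$ is independent of $(W,\xi_G,R_G)$. Therefore

$$\mathbb I(\xi_G;R\mid W)\le\mathbb H(R\mid F_0)-\mathbb H(R\mid W,\xi_G,R_G)=D_G .$$

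By (4), (5) and independence of the bits, the average of $\mathbb I(\xi_u;W,R)$ over $G$ and $u\in G$ is at most $4\theta$. By Pinsker's and Jensen's inequalities, any guess of $\xi_u$ from $(W,R)$ succeeds with average probability at most $\frac12+\sqrt{2\theta}$.

The NP output can be simulated from $(W,R)$. The sum of $\bar h$ over the observations at sites is

$$R+\sum_{u\in G}\int\bar h(u,y)\,(\Theta_u-\Lambda_u)(dy).$$

Its last coordinate determines how many observations lie at the origin, and their labels are independent $\mathcal N(F_0(0),1)$ variables.

Whenever $|\mu_{\rm NP}(u)-f(u)|<\delta/2$, comparing $\mu_{\rm NP}(u)$ with $a_u+\delta/2$ reveals $\xi_u$. Returning to the original experiment, with $u$ uniform in $G$, we conclude that

$$\Pr\big(|\mu_{\rm NP}(u)-f(u)|\ge\delta/2\big)\ge\tfrac12-\sqrt{2\theta}-4\theta\ge0.4 .$$

**Step 4: the GP resolves $\delta$.** With probability $1-o(1)$, site $u$ has at least $t/2$ observations. On this event $\sigma^2_{\rm GP}(u)\le2/t$, so $|\mu_{\rm GP}(u)-f(u)|\ge\delta/4$ has conditional probability at most $32/\omega\le0.08$. With probability at least $0.3$, therefore,

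$$|\mu_{\rm NP}(u)-\mu_{\rm GP}(u)|\ge\delta/4\quad\text{and}\quad\sigma^2_{\rm GP}(u)\le2/t.\tag{6}$$

Given $\mu$, the target is independent of the context and equals each $u\in G$ with probability at least $t/n=\theta/S$. By (2), the loss is at least $0.15\,\theta\log(1+\omega/32)$. ∎

For Remark 2, round the encoder to a sufficiently fine polynomial mesh and set it to zero for $|y|>n$. Outside an event of probability $o(1)$, this changes $\mu_{\rm NP}$ by at most $\delta/8$. So (6) holds for the original network with $\delta/8$ in place of $\delta/4$, with probability at least $0.3-o(1)$.

### A.2 Preliminaries for the Upper Bounds

We prove bounds with $O(\varepsilon)$ in place of $\varepsilon$, and may assume $\varepsilon$ is below a small constant.

**Reduction to a grid.** Let $\Gamma$ be the centers of the dyadic cubes of side $2^{-J}$, where $2^J$ is of the order of a large fixed power of $n$. Round all locations to $\Gamma$. The encoder rounds $y$ down to a multiple $y'$ of $2^{-J}$ and reads the next $J$ binary digits as a *tag*. It outputs zero if $|y|>n$.

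A Gaussian density has bounded variation. Hence, given $f$, each pair $(y_i',{\rm tag}_i)$ is within TV distance $O(2^{-J})$ of a pair with an independent uniform tag. Outside an event of probability $n^{-20}$, we may therefore treat the tags as distinct and independent of $(f,\mathbf y')$, and assume $|y_i|\le n$ and $|\mu_{\rm GP}|\le n$.

By Hölder continuity of $k$, rounding then changes both quantities in (1) by at most $n^{-5}$. Also $\sigma^2_{\rm GP}\ge\kappa/(1+n\kappa)$. For the rounded design $X'$ we have $\mathbb E\|\mathbf y'-f(X')-\boldsymbol\epsilon\|^2\le1$, so

$$\mathbb E\,\mathbf y'\mathbf y'^\top\preceq4(K_{X'X'}+I).$$

Thus any fixed linear function of the rounded labels has mean square at most four times its value for exact labels on the grid.

Clip the predicted mean to $[-n,n]$ and the variance to $[\kappa/(1+n\kappa),\kappa]$. The KL then has $L^2$ norm $O(n^3)$, so events of probability $O(n^{-10})$ contribute $O(n^{-2})$ to its mean.

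It now suffices to work in the *grid model*. There the locations lie in $\Gamma$, the labels are exact, and the context points carry distinct *items* $a_i=(x_i,{\rm tag}_i)$ from a universe $\mathcal U$ of size $n^{O(1)}$. Outside a negligible event, we need a variance estimate with relative error $O(\varepsilon)$, and a mean estimate, linear in the labels, with

$$\mathbb E(\hat\mu-\mu_{\rm GP})^2\lesssim\varepsilon\sigma^2_{\rm GP}.\tag{7}$$

Let $K$ be the prior covariance on $\Gamma$, and set $\|v\|_{\mathcal H}^2=v^\top K^{-1}v$. Define

$$\pi=\sum_i\delta_{x_i},\qquad\Pi={\rm diag}(\pi),\qquad Y=\sum_iy_i\delta_{x_i},\qquad A_\tau=K^{-1}+\tau\Pi .$$

The posterior on $\Gamma$ is $\mathcal N(A_1^{-1}Y,A_1^{-1})$. The parameter $\tau$ runs over powers of two from $\tau_0$ to $1$, where $\tau_0$ is the largest one not exceeding $1/(n\kappa)$. Since $\Pi\preceq n\kappa K^{-1}$,

$$K^{-1}\preceq A_{\tau_0}\preceq2K^{-1},\qquad A_\tau\preceq A_{2\tau}\preceq2A_\tau.\tag{8}$$

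**Wavelets.** Level $j$ has $N_j=2^{jd_x}$ dyadic cubes. Let $P_Q$ be least-squares projection on $Q\cap\Gamma$ onto polynomials of degree less than $\lceil\nu+d_x/2\rceil$. Let $P_j$ apply it on every cube of level $j$.

On regular grids, the maximum and root-mean-square norms of these polynomials are uniformly equivalent, so $P_Q$ is uniformly bounded in the maximum norm. The Bramble–Hilbert inequality (Dupont and Scott, 1980) and Sobolev embedding give $\inf_p\sup_Q|v-p|\lesssim|Q|^\alpha|v|_{H^{\nu+d_x/2}(Q)}$, where $|Q|$ is the volume. Apply this to the minimum-norm interpolant of $v\in\mathbb R^\Gamma$. For any disjoint dyadic cubes,

$$\sum_Q|Q|^{-2\alpha}\max_{Q\cap\Gamma}|v-P_Qv|^2\lesssim\|v\|_{\mathcal H}^2.\tag{9}$$

As in Alpert (1993), the range of $P_{j+1}-P_j$ has an orthogonal basis $\psi_\lambda$, indexed by $\lambda=(Q,e)$ with $Q$ at level $j$ and $O(1)$ types $e$. Each $\psi_\lambda$ is supported on $Q$, has mean square one there, and is bounded by $O(1)$. Wavelets of the same level and type are translates. For any $j_0$, we can write $v=P_{j_0}v+\sum_\lambda v_\lambda\psi_\lambda$, summing over levels $j_0\le j<J$. By (9),

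$$\sum_{\lambda\text{ at level }j}v_\lambda^2\lesssim N_j^{-2\alpha}\|v\|_{\mathcal H}^2.\tag{10}$$

By duality, if a random vector $g$ has $\mathbb E\,gg^\top\preceq O(1)K$, then for $\lambda$ at level $j$ and $x\in\Gamma$,

$$\mathbb E\,g_\lambda^2\lesssim N_j^{-2\alpha},\qquad\mathbb E\,(g-P_jg)(x)^2\lesssim N_j^{-2\alpha}.\tag{11}$$

**Precision.** Each wavelet is a linear combination of $O(1)$ integer-valued local monomials, with coefficients depending only on its level and type. Consequently, every feature below is a known linear combination of $O(\log n)$ integer-valued features of size $n^{O(1)}$. Pooling those features meets Definition 1.

**Lemma 1 (Standard Sketches).** *Let $z$ be a vector of dimension $n^{O(1)}$, and let $w$ be any fixed vector.*

*(a) From $q$ random signed sums of the entries of $z$, one obtains $\hat z$ with $\mathbb E\langle\hat z-z,w\rangle^2\le2\|z\|_2^2\|w\|_2^2/q$.*

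*(b) From $O(q\log n)$ signed sums, one obtains $\hat z$ with $\mathbb E\langle\hat z-z,w\rangle^2\le8\|z\|_1^2\|w\|_2^2/q^2$.*

*(c) $O(q\log n)$ signed sums determine $z$ if it has fewer than $q/2$ nonzero entries.*

*Proof.* For (a), average $\xi\langle\xi,z\rangle$ over $q$ independent sign vectors and expand the square (Alon et al., 1999).

The Kashin–Garnaev–Gluskin theorem provides a sign matrix with $O(q\log n)$ rows whose kernel satisfies $\|\cdot\|_2\le\|\cdot\|_1/\sqrt q$ (see Baraniuk et al., 2008). This kernel contains no nonzero vector with fewer than $q$ nonzero entries, which proves (c).

Let $z^0$ have least $\ell^1$ norm among vectors with the same image as $z$. Then $\|z-z^0\|_2\le2\|z\|_1/\sqrt q$. Applying (a) to $z-z^0$ proves (b). ∎

If $z$ is a sum of contributions from individual context points, all these signed sums are pooled features.

### A.3 Proof of Proposition 1 (Per-Context Width)

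**Upper bound.** Starting from $\mathcal X$, split each dyadic cube while $\pi(Q)|Q|^{2\alpha}>\varepsilon^2$, stopping at level $J$. At most $\min\{N_j,\,n\varepsilon^{-2}N_j^{-2\alpha}\}$ cubes split at level $j$. The final partition therefore has $O((n/\varepsilon^2)^{\beta_0})$ cubes.

Let $P$ be its piecewise polynomial projection, let $E$ be evaluation at the context points, and put $E'=EP$. By (9), $\|(E-E')v\|_2\lesssim\varepsilon\|v\|_{\mathcal H}$. Hence $A'=K^{-1}+E'^\top E'$ is within a factor $1\pm O(\varepsilon)$ of $A_1$.

Pooling $O(1)$ monomial moments of $\pi$ and $Y$ per cube determines $A'$ and $g=A'^{-1}E'^\top\mathbf y$. Now

$$g-f=A'^{-1}(E'^\top\boldsymbol\epsilon-K^{-1}f)+A'^{-1}E'^\top(E-E')f .$$

The first term has covariance $A'^{-1}$, and the second has covariance at most $O(\varepsilon^2)A'^{-1}$. So $g(x_*)$ estimates $f(x_*)$ with mean squared error at most $(1+O(\varepsilon))\sigma^2_{\rm GP}$. Orthogonality of the posterior mean gives (7).

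**Lower bound.** Use the construction of Appendix A.1 with $M=1$, $\Delta=0$ and $U\asymp c_1d\log n$. Observe each site $t=\lfloor n/U\rfloor$ times and put the remaining points at the origin. For $W=(F_0,(a_u)_u)$,

$$\mathbb I(\xi;W,r_C)\le\theta U+\mathbb H(r_C)\le2\theta U.$$

The guessing argument of Step 3, followed by Step 4, applies with a uniform target site and $\omega=t\delta^2\asymp nU^{-1/\beta_0}$. ∎

**Two rounds.** Let $q=(n/\varepsilon^2)^{\beta_0}$. Pool exact counts on levels with $N_j\le q$. On each finer level, pool a Count-Min sketch of size $O(q\log n)$. With high probability it overestimates every count by at most $n/q\le\varepsilon^2N_j^{2\alpha}$ (Cormode and Muthukrishnan, 2005). Splitting when the estimate exceeds $2\varepsilon^2N_j^{2\alpha}$ yields a partition with the same guarantees up to constants. The second round pools moments on that partition.

### A.4 Proof of Theorem 1 (Amortizing the Variance)

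We construct matrices that satisfy, with probability at least $1-n^{-15}$,

$$(1-\varepsilon)A_\tau\preceq\tilde A_\tau\preceq(1+\varepsilon)A_\tau\quad\text{for all }\tau.\tag{12}$$

The decoder then outputs $\tilde A_1^{-1}(x_*,x_*)$. We proceed by induction on $\tau$, with fresh randomness at each stage. By (8), the decoder already has a matrix $B$ with $\frac14A_\tau\preceq B\preceq2A_\tau$, namely $K^{-1}$ or $\tilde A_{\tau/2}$.

**Sampling.** For $x\in\Gamma$, put $\ell_x=\tau B^{-1}(x,x)$ and $w_x=B^{-1}(\cdot,x)/B^{-1}(x,x)$. Then $w_x(x)=1$, $\ell_x\gtrsim1/n$, and $w_x^\top A_\tau w_x\le4\tau/\ell_x$. In particular,

$$\|w_x\|_{\mathcal H}^2\le4/\ell_x,\qquad\sum_iw_x(x_i)^2\le4/\ell_x.\tag{13}$$

Let $R$ be a large constant times $\varepsilon^{-2}\log n$. Let $p_x$ be the least power of two that is at least $\min\{1,R\ell_x\}$. Give each $a\in\mathcal U$ an independent uniform rank $r(a)\in[0,1]$, and put $S_p=\{i:r(a_i)\le p\}$. Define

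$$\tilde A_\tau=K^{-1}+\tau\sum_{i:\,r(a_i)\le p_{x_i}}p_{x_i}^{-1}\,\delta_{x_i}\delta_{x_i}^\top.$$

After conjugation by $A_\tau^{-1/2}$, this matrix has mean $I$, and each nondeterministic summand has norm at most $2/R$. By the matrix Chernoff inequality (Tropp, 2012), (12) fails at this stage with probability at most $2|\Gamma|e^{-\varepsilon^2R/6}$.

Scalar Chernoff bounds give $|S_p|\le2pn+R$. Together with (13) and $p_x\le2R\ell_x$, they show that with probability at least $1-n^{-20}$, for every $x$,

$$\sum_{i\in S_{p_x}}\min\{1,w_x(x_i)^2\}\lesssim R,\qquad|S_{p_x}|\,\|w_x\|_{\mathcal H}^2\lesssim Rn.\tag{14}$$

Condition on such ranks. To form $\tilde A_\tau$, the decoder must decide whether each item $a=(x,{\rm tag})$ with $r(a)\le p_x$ belongs to the context.

**Membership tests.** For each of the $O(\log n)$ possible rates $p$, assign the items of $\mathcal U$ independently to $T$ classes and give them independent signs $\xi(a)$. Here $T$ is a large constant times $R$. Each class defines a signed measure

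$$z=\sum_{i\in S_p:\ a_i\text{ in the class}}\xi(a_i)\,\delta_{x_i}.$$

Choose $m_0=N_{j_0}\asymp n^{\beta_0}$. Pool the polynomial moments of each $z$ on the cubes of level $j_0$. At every level $j\ge j_0$, sketch the vector $(\langle z,\psi_\lambda\rangle)_\lambda$ by Lemma 1(a) with $q=Tm_0$. This vector has expected squared norm $O(|S_p|)$.

To test $a$, take $p=p_x$ and the class of $a$. By (10), (14) and a geometric sum over levels, the decoder estimates $\langle z,w_x\rangle$ with mean squared error

$$\lesssim\frac{|S_p|\,\|w_x\|_{\mathcal H}^2}{Tm_0^{1+2\alpha}}\lesssim\frac RT .$$

The quantity $\xi(a)\langle z,w_x\rangle$ is the membership indicator of $a$ plus signed contributions from other items in its class. By (14), the probability that one of these has $|w_x(x_i)|>1$ is $O(R/T)$. The remaining contributions have total second moment $O(R/T)$.

Thresholding at $1/2$ is therefore correct with probability at least $3/4$. Take the majority of $O(\log n)$ independent repetitions and a union bound over $\mathcal U$ and the stages. The total width is $m_0T^2(\log n)^{O(1)}$. ∎

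### A.5 Proof of Theorem 3 (Matching Upper Bound)

Include the features of Theorem 1 and condition on matrices satisfying (12). Set $\eta=\varepsilon/\log^2n$, and now let $j_0$ be the least level with

$$m:=N_{j_0}\ge(n\eta^{-1}\log^2n)^\beta.\tag{15}$$

Since $\beta>\beta_0$, we also have $m^{1+2\alpha}\ge n/\eta$.

**Lemma 2 (Residual Sketch).** *There are $m(\log n)^{O(1)}$ random pooled features with the following property. Let $g$ be known to the decoder, with $(f,\mathbf y,g)$ independent of the randomness of these features and*

$$\mathbb E(g-f)(g-f)^\top\preceq8A_\tau^{-1}.\tag{16}$$

*Put $\rho=Y-\Pi g$. There is an estimate $\hat\rho$, linear in $(Y,g)$, such that*

$$\tau^2\,\mathbb E\langle\hat\rho-\rho,v\rangle^2\lesssim\varepsilon\,v^\top A_\tau v\quad\text{for all }v.$$

*The decoder can compute $\hat\rho$ except with probability $e^{-m/3}$.*

*Proof.* By (16), $\mathbb E\,gg^\top\preceq18K$, so (11) applies.

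*The fine part of $g$.* Keep each item of $\mathcal U$ independently with probability $p=\min\{1,m/n\}$. Let $\tilde\pi$ give weight $1/p$ to each retained context point, and put $\tilde\Pi={\rm diag}(\tilde\pi)$. Except with probability $e^{-m/3}$, at most $2m$ points are retained, and Lemma 1(c) recovers them. Define

$$\rho'=Y-\Pi P_{j_0}g-\tilde\Pi(g-P_{j_0}g).$$

By independence of the sampling and (11),

$$\mathbb E\langle\rho'-\rho,v\rangle^2\lesssim\frac nm\,m^{-2\alpha}\,v^\top\Pi v\le\eta\,v^\top\Pi v.\tag{17}$$

Also $\rho=\Pi(f-g)+\sum_i\epsilon_i\delta_{x_i}$ and $\Pi A_\tau^{-1}\Pi\preceq\Pi/\tau$. Hence

$$\mathbb E\langle\rho',v\rangle^2\lesssim\tau^{-1}v^\top\Pi v.\tag{18}$$

Pooling $O(1)$ moments of $\pi$ and $Y$ on each cube of level $j_0$ determines $\langle\rho',P_{j_0}v\rangle$ exactly. It remains to estimate $z_\lambda=\langle\rho',\psi_\lambda\rangle$ at levels $j\ge j_0$.

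*Local buckets.* Fix such a level and a wavelet type, and index the wavelets by their cubes $Q$. Write $N=N_j$ and $L=N/m$. By (18), $\mathbb E\sum_Qz_Q^2\lesssim n/\tau$.

Let $j'\le j_0$ be the largest level with

$$M:=N_{j'}\le\eta\,mN^{2\alpha}/n.\tag{19}$$

It exists because the right side is at least one. Inside each cube of level $j'$, partition the level-$j$ cubes uniformly at random into $m/M$ buckets of $L$ cubes. There are $m$ buckets in total. Following Charikar et al. (2002), draw independent signs $\xi_Q$, and put $\Psi_B=\sum_{Q\in B}\xi_Q\psi_Q$ for each bucket $B$. Then

$$\langle\rho',\Psi_B\rangle=\langle Y,\Psi_B\rangle-\langle\pi,\Psi_BP_{j'}g\rangle-\langle\tilde\pi,\Psi_B(g-P_{j_0}g)\rangle-\sum_{\lambda\sim B}g_\lambda c_{B,\lambda},\tag{20}$$

where $c_{B,\lambda}=\langle\pi,\Psi_B\psi_\lambda\rangle$. The notation $\lambda\sim B$ means that $\lambda$ has level in $[j',j_0)$ and its cube contains a cube of $B$.

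The first two terms of (20) need $O(1)$ pooled features per bucket, because $P_{j'}g$ is a single polynomial on the support of $\Psi_B$. The third term is known from the subsample.

For the last term, each context point contributes to one bucket and to $O(1)$ wavelets per level. So $\|c\|_1\lesssim n\log n$. Estimate the entire vector $c$ by Lemma 1(b) with $q=m$. Substitute $\hat c$ into (20) and multiply by $\xi_Q$ to obtain $\hat z_Q$ for $Q\in B$. The error is $\sum_Qv_Q(\hat z_Q-z_Q)=E_1-E_2$, where

$$E_1=\sum_B\sum_{Q\ne Q'\in B}\xi_Q\xi_{Q'}v_Qz_{Q'},\qquad E_2=\sum_B\Big(\sum_{Q\in B}\xi_Qv_Q\Big)\sum_{\lambda\sim B}g_\lambda(\hat c-c)_{B,\lambda}.$$

*Collisions.* Two distinct cubes share a bucket with probability at most $M/m$. By (10) and (19),

$$\mathbb E E_1^2\lesssim\frac Mm\cdot\frac n\tau\cdot N^{-2\alpha}\|v\|_{\mathcal H}^2\le\frac\eta\tau\|v\|_{\mathcal H}^2.\tag{21}$$

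*Errors in $\hat c$.* If $j'=j_0$, then $E_2=0$. Otherwise $M\asymp\eta mN^{2\alpha}/n$.

At level $i$, there are $O(\min\{N_i/M,L\})$ indices $\lambda\sim B$. For $x\ge1$ we have $\min\{x,L\}\,x^{-2\alpha}\le L^{(1-2\alpha)_+}$. By (11), for every choice of buckets,

$$\sum_{\lambda\sim B}\mathbb E\,g_\lambda^2\lesssim M^{-2\alpha}L^{(1-2\alpha)_+}\log n .$$

Apply Lemma 1(b) conditionally on $g$, the buckets and the signs. Then average over $g$ and the signs, and use (10):

$$\begin{aligned}\mathbb E E_2^2&\lesssim\frac{n^2\log^3n}{m^2}\,M^{-2\alpha}L^{(1-2\alpha)_+}N^{-2\alpha}\|v\|_{\mathcal H}^2\\&\lesssim\frac{n^{2+2\alpha}\log^3n}{\eta^{2\alpha}\,m^{2+4\alpha+4\alpha^2}}\;L^{(1-2\alpha)_+-2\alpha-4\alpha^2}\,\|v\|_{\mathcal H}^2\ \le\ \eta\|v\|_{\mathcal H}^2 .\end{aligned}\tag{22}$$

In the last step, the fraction is at most $\eta$ by (15). The exponent of $L$ is nonpositive because $(1+2\alpha)^2\ge2$. This is the only use of that hypothesis.

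*Combining the levels.* Define $\hat\rho$ by $\langle\hat\rho,v\rangle=\langle\rho',P_{j_0}v\rangle+\sum_\lambda v_\lambda\hat z_\lambda$. There are $O(\log n)$ pairs of level and type. By (17), (21), (22) and Minkowski's inequality,

$$\tau^2\,\mathbb E\langle\hat\rho-\rho,v\rangle^2\lesssim\eta\log^2n\;v^\top A_\tau v.$$

The estimate is linear in $(Y,g)$, because $\hat c$ and $\tilde\pi$ do not depend on the labels. ∎

**The iteration.** Pool an independent copy of these features for each $\tau$. Start at $\tau_0$ with $g=0$, which satisfies (16) by (8). At stage $\tau$, set

$$g^+=g+\tilde A_\tau^{-1}(\tau\hat\rho-K^{-1}g).$$

We analyze the iteration as though every subsample were recovered. The actual decoder agrees with it except with probability $O(e^{-m/3}\log n)$.

Let $f_\tau=\tau A_\tau^{-1}Y$. The covariance of $f_\tau-f$ is $A_\tau^{-1}(K^{-1}+\tau^2\Pi)A_\tau^{-1}\preceq A_\tau^{-1}$. Put $D=A_\tau^{1/2}\tilde A_\tau^{-1}A_\tau^{1/2}$, so that $\|D-I\|\le2\varepsilon$ by (12). Since $\tau\rho-K^{-1}g=A_\tau(f_\tau-g)$,

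$$A_\tau^{1/2}(g^+-f_\tau)=(I-D)A_\tau^{1/2}(g-f_\tau)+\tau DA_\tau^{-1/2}(\hat\rho-\rho).$$

By (16) and Lemma 2,

$$\mathbb E(g^+-f_\tau)(g^+-f_\tau)^\top\preceq O(\varepsilon)A_\tau^{-1}.\tag{23}$$

For small $\varepsilon$, it follows that $\mathbb E(g^+-f)(g^+-f)^\top\preceq4A_\tau^{-1}\preceq8A_{2\tau}^{-1}$. This is (16) for the next stage.

At $\tau=1$, the vector $f_1$ is the posterior mean, so (23) gives (7) at every target. Every iterate is linear in the labels, and (12) supplies the variance. By Appendix A.2, the expected KL is $O(\varepsilon)$, at total width $n^\beta(\varepsilon^{-1}\log n)^{O(1)}$.

Finally, averaging over any task distribution shows that some realization of the random NP has loss $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎
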